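# Tight Query Bounds for Probabilistic Diameter-Based Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted active learning selects experiments so that a posterior concentrates in the directions a scientist cares about. Tosh, Tec and Tansey (2022) proposed the PDBAL algorithm for this task and stated a bound on the number of $\rho$-splitting queries it needs. Their bound is quadratic in $1/\rho$, quadratic in an upper bound on the entropy-normalized likelihood, and restricted to models that share the same response entropy. We prove a bound that is linear in $1/\rho$ and logarithmic in the likelihood bound, and we remove the restriction on the entropy. For pseudometric distances, we match every term with a lower bound. For Gaussian responses, we also prove convergence under a much weaker splitting condition. We show by example that the covering assumption of the earlier theorem is insufficient for adaptive queries, and we replace it with one that suffices.

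## 1 Introduction

A laboratory can usually afford only a few of the experiments it might run, and it usually cares about only a few features of the system it studies. Diameter-based active learning expresses these features through a distance between models. It then collects data until two draws from the posterior are close on average.

Tosh, Tec and Tansey (2022) extended this approach to general likelihoods with their algorithm PDBAL. Their main theorem bounds the number of rounds needed to reach average diameter $\epsilon$ with probability $1-\delta$, provided each query *$\rho$-splits* the posterior. The bound contains the term
$$
\Big(\frac{c_1c_2}{\rho}\Big)^2 v\,\log\frac{c_1c_2}{\rho\delta},
$$
where $c_1$ bounds the likelihood, $c_2$ bounds the exponential of the response entropy, and $v$ bounds the variance of the log-likelihood. For $k$-dimensional Gaussian responses, this term is exponential in $k$. The theorem also requires the response entropy to be independent of the parameter, which excludes logistic and Poisson regression. Its authors list this as a limitation.

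We determine the worst-case number of splitting queries. For pseudometric distances, the results are as follows.

- The term above can be replaced by $\frac1\rho\big(1+\min\{\log(c_1c_2),\,v/\rho\}\big)\log\frac2\delta$. Only one of $c_1c_2$ and $v$ needs to be finite (Theorem 3(a)).
- The entropy may depend on the parameter. The only cost is that the complexity of the class is multiplied by $\log(2/\delta)$ (Theorem 3(b)).
- Each term of these bounds is necessary, including this product (Theorem 9).

The upper bounds extend to every risk-aligned distance. For Gaussian location models, we also weaken the splitting hypothesis itself (Theorem 7). This gives a guarantee for PDBAL under mean-squared distances with no splitting assumption (Corollary 8).

The comparison requires one correction. The earlier theorem measures complexity by covering numbers on fixed data sequences, and in that form it fails (Appendix A). We instead bound the likelihood ratio that the covering assumption was meant to control. All comparisons grant the earlier theorem this repair.

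### 1.1 Related work

**Diameter-based active learning.** The splitting index is due to Dasgupta (2005), and its averaged form to Tosh and Dasgupta (2017). Tosh and Hsu (2020) allow general distances. Their bound is nearly linear in $1/\rho$ for noiseless responses, while their bound under general bounded noise contains a $\rho^{-2}\log(1/\delta)$ term. The closest work is Tosh, Tec and Tansey (2022), from which we take the setting, the score, the definition of splitting, and the one-step contraction of a likelihood-weighted diameter. PDBAL was later used for combination drug screens (Tosh et al., 2025). We know of no later work that removes the quadratic term or the entropy restriction.

**Bayesian active learning with noise.** Golovin, Krause and Ray (2010) and Chen, Hassani and Krause (2017) compare greedy rules with optimal policies on finite classes. Naghshvar, Javidi and Chaudhuri (2013) give information-theoretic bounds for identifying a hypothesis. Mussmann (2026) studies the approximation ratio of myopic design in linear regression. These results concern other selection rules.

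**Proof techniques.** We use several standard devices: products of predictable bets (Waudby-Smith and Ramdas, 2024), control of variance through an exponential moment (van Erven et al., 2015), replacement of the true parameter by a posterior sample (Russo and Van Roy, 2014), and the energy inequality (Garsia, 1973). The need for sequential complexity measures under adaptive designs is familiar from online prediction (see, e.g., Liu, Attias and Roy, 2024). Our main new ingredient is Lemma 5, which charges fluctuations of the log-likelihood to progress that the learner has already made.

## 2 Setting

A parameter $\theta\in\Theta$ assigns to each query $x\in\mathcal X$ a response distribution $P_\theta(x)$ on $\mathcal Y$. It has density $P_\theta(y;x)$ with respect to a fixed measure and finite entropy $H_\theta(x)$. The truth $\theta^\star$ is drawn from a prior $\pi$, and each query $x_t$ is answered by a fresh draw $y_t\sim P_{\theta^\star}(x_t)$. Logarithms are natural.

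A *strategy* chooses each query from the earlier responses and a random seed independent of $\theta^\star$. The seed includes any unlabeled data. Let $\mathcal F_t$ be generated by the seed and the first $t$ responses. We write $\pi_t$ for the posterior and $\pi_t(x)$ for the predictive distribution, whose density is $\pi_t(y;x)=\mathbb E_{\theta\sim\pi_t}P_\theta(y;x)$.

The objective is given by a *risk-aligned distance*, a symmetric function $d:\Theta^2\to[0,1]$ that vanishes on the diagonal. Put
$$
D_t=\text{avg-diam}(\pi_t)=\mathbb E_{\theta,\theta'\sim\pi_t}\,d(\theta,\theta'),
\qquad T=\inf\{t\ge0: D_t\le\epsilon\}.
$$
Throughout, $0<\epsilon<D_0$ and $\rho,\delta\in(0,1)$.

## 3 Probabilistic DBAL (PDBAL)

PDBAL selects the available query that minimizes
$$
s_t(x)=\mathbb E_{\theta^\star,\theta,\theta'\sim\pi_t}\,\mathbb E_{y\sim P_{\theta^\star}(x)}
\Big[d(\theta,\theta')P_\theta(y;x)P_{\theta'}(y;x)e^{2H_{\theta^\star}(x)}\Big].
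$$
A query $x$ *$\rho$-splits* $\pi_t$ if $s_t(x)\le(1-\rho)D_t$. By Bayes' rule,
$$
\frac{s_{t-1}(x_t)}{D_{t-1}}
=\mathbb E\Big[\frac{D_t}{D_{t-1}}\,\pi_{t-1}(y_t;x_t)^2\,e^{2H_{\theta^\star}(x_t)}\ \Big|\ \mathcal F_{t-1}\Big]. \tag{1}
$$

For $y\sim P_\theta(x)$, let $X=-\log P_\theta(y;x)-H_\theta(x)$, which has mean zero. Tosh, Tec and Tansey make four assumptions.

- **(A1)** $H_\theta(x)$ does not depend on $\theta$.
- **(A2)** On each fixed data sequence of length $n\ge d_0$, the vectors of likelihoods have an $\eta$-cover of size at most $(cn/\eta)^{d_0}$ in the distance $|\sum_i\log(a_i/b_i)|$. Here $d_0\ge4$.
- **(A3)** For all $\theta,x$ and $0<\lambda<1/c'$, we have $\log\mathbb E e^{\lambda X}\le \lambda^2v/(2(1-c'\lambda))$.
- **(A4)** $P_\theta(y;x)\le c_1$ and $e^{H_\theta(x)}\le c_2$ everywhere.

Their theorem states that if every query $\rho$-splits the current posterior, then with probability $1-\delta$,
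$$
T=O\Big(\frac1\rho\log\frac{D_0}\epsilon+\frac{d_0+c'}{\rho}\log\frac{(d_0+c')c}{\rho\delta}
+\Big(\frac{c_1c_2}{\rho}\Big)^2v\log\frac{c_1c_2}{\rho\delta}\Big). \tag{2}
$$

## 4 Theory

None of (A1)–(A4) is assumed below unless it is named. Proofs are in Appendix B.

### 4.1 Terminology

Our bounds use one parameter each for the distance, the likelihood, and the class.

A number $C\ge1$ is a *triangle constant* if, for all $\theta,\theta',\theta''$,
$$
d(\theta,\theta')\le C\big(d(\theta,\theta'')+d(\theta',\theta'')+\epsilon\big).
$$
One can take $C=1$ for a pseudometric, $C=2$ for its square, and $C=1/\epsilon$ for any risk-aligned distance.

A number $K\ge0$ is a *spike height* if, for all $\theta$ and $x$,
$$
\mathbb E_{y\sim P_\theta(x)}\big(\log P_\theta(y;x)+H_\theta(x)-K\big)_+\le\rho/4 .
$$
This limits only how far the density rises above its typical value $e^{-H_\theta(x)}$.

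**Proposition 1.** *Each of the following is a spike height:*

- *$\log(c_1c_2)$, under (A4);*
- *$v/\rho$, if $\mathbb EX^2\le v$ for all $\theta,x$, and in particular under (A3);*
- *$\log|\mathcal Y|$, for mass functions on a finite set $\mathcal Y$;*
- *$k/2$, for nondegenerate Gaussian responses in $\mathbb R^k$ whose means and covariances depend arbitrarily on $\theta$ and $x$.*

To measure the class, define
$$
L_t=\sum_{i=1}^t\log\frac{P_{\theta^\star}(y_i;x_i)}{\pi_{i-1}(y_i;x_i)},\qquad
\Gamma_n(\pi)=\log\sup\mathbb E\,e^{L_\tau},\qquad
\bar\Gamma_n=\sup_{\pi}\Gamma_n(\pi).
$$
The first supremum is over strategies that stop at a time $\tau\le n$, and the second is over priors on $\Theta$. By Markov's inequality,
$$
\Pr\big(L_\tau>\Gamma_n(\pi)+J\big)\le e^{-J}\qquad\text{for all }J>0. \tag{3}
$$
The proof of (2) uses (A2) only to assert the tail bound (3), with $2+d_0\log(cn)$ in place of $\Gamma_n(\pi)$. Our Theorem 3(a) likewise uses $\Gamma_n(\pi)$ only through (3).

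**Proposition 2.** *If $\Theta$ is finite, then $\bar\Gamma_n\le\log|\Theta|$. Suppose instead that $P_\theta(x)=\mathcal N(\theta(x),\sigma^2)$, that the mean functions take values in $[-R,R]$ and have pseudo-dimension $d_0$, and that queries are restricted to a pool of $m$ points. Then*
$$
\bar\Gamma_n\le 1+d_0\log\big(1+m+2mR\sqrt n/\sigma\big).
$$

A random pool is part of the seed, so the proposition applies after conditioning on it.

### 4.2 Upper bounds

**Theorem 3.** *There is a universal constant $c_0$ with the following property. Let $K$ be a spike height, let $C$ be a triangle constant, and put $\Lambda=1+K+\log C$. For any strategy, let $E_n$ be the event that $T>n$ although each of the first $n$ queries $\rho$-splits the current posterior. Then $\Pr(E_n)\le\delta$ in each of the following cases.*

*(a) Assumption (A1) holds and*
$$
n\ge\frac{c_0}{\rho}\Big(\log\frac{D_0}{\epsilon}+\Gamma_n(\pi)+\Lambda\log\frac2\delta\Big).
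$$
*If (A3) also holds, $\Lambda$ may be replaced here by $1+c'+v/\rho$.*

*(b) The entropies are arbitrary and*
$$
n\ge\frac{c_0}{\rho}\Big(\log\frac{D_0}{\epsilon}+\big(\bar\Gamma_n+\Lambda\big)\log\frac2\delta\Big).
$$

*In particular, a strategy that makes $\rho$-splitting queries until time $T$ has $T\le n$ with probability at least $1-\delta$.*

To compare with (2), suppose that (A1), (A3) and (A4) hold and that $\Gamma_n(\pi)\le2+d_0\log(cn)$. Part (a) then gives
$$
T=O\Big(\frac1\rho\log\frac{D_0}\epsilon+\frac{d_0}\rho\log\frac{cd_0}{\rho}
+\frac{1+\min\{\log(Cc_1c_2),\ c'+v/\rho\}}{\rho}\log\frac2\delta\Big).
$$
Since $c_1c_2\ge1$, this is never larger in order than (2), whatever the distance.

The proof starts from an identity. For a reference parameter $\vartheta_i$, put
$$
\ell_i=\log\frac{P_{\vartheta_i}(y_i;x_i)}{\pi_{i-1}(y_i;x_i)},\qquad
X_i=-\log P_{\vartheta_i}(y_i;x_i)-H_{\vartheta_i}(x_i),
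$$
$$
u_i=\log\Big(\frac{D_i}{D_{i-1}}\,\pi_{i-1}(y_i;x_i)^2e^{2H_{\vartheta_i}(x_i)}\Big).
$$
Then
$$
\log(D_i/D_{i-1})=u_i+2\ell_i+2X_i. \tag{4}
$$
Splitting makes $\sum u_i$ fall at rate $\rho$. When $\vartheta_i=\theta^\star$, the sum $\sum\ell_i$ is controlled by (3). Bounding $\sum X_i$ separately costs $\sqrt{vn}$, which produces a term $v/\rho^2$.

We use (4) to bound $X_i$ instead: it can be large only when another term is large. This takes two steps. The first replaces $D_t$, which need not be a supermartingale, by a regularized Bayes risk.

**Lemma 4.** *Let $B_t=\epsilon+\operatorname{ess\,inf}_{\theta_0}\mathbb E_{\theta\sim\pi_t}d(\theta,\theta_0)$, where the essential infimum is with respect to $\pi$. Then $B_t$ is a supermartingale, and $D_t/(2C)\le B_t\le2D_t$ whenever $D_t>\epsilon$.*

The second step is a deterministic inequality whose terms can each be bounded by a supermartingale argument. Define
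$$
q(z)=2\log\cosh(z/2),\qquad f(z)=z+q(z)=2\log\frac{1+e^z}{2},\qquad \varphi(z)=-z+3q(z).
$$

**Lemma 5.** *Let $K,a\ge0$ and $A=4+4K+2a$. Let $\xi,\xi'\in[0,a]$, and let $u,b,\ell,X$ be real numbers with $u+2\ell+2X=b+\xi'-\xi$. Put $\lambda=1/(A+\xi)$ and $w=A\lambda\in[2/3,1]$. Then*
$$
2A\log\big(1+\lambda\max\{X,-K\}\big)+wf(u)+w\varphi(b)+\min\{2w\varphi(-\ell),A\}
\ \ge\ A\log\frac{A+\xi'}{A+\xi}.
$$

Without (A1), the choice $\vartheta_i=\theta^\star$ makes $u_i$ depend on the unobserved parameter. We then draw a new $\vartheta_i$ from the posterior in each round, and use the next lemma in place of (3).

**Lemma 6.** *Consider any prior and any strategy that stops after at most $n$ queries. Let $I_i=\mathbb E_{\theta\sim\pi_{i-1}}\mathrm{KL}(P_\theta(x_i)\,\|\,\pi_{i-1}(x_i))$ if the $i$th query is made, and $I_i=0$ otherwise. Then $\mathbb E\sum_iI_i\le\bar\Gamma_n$, and for all $J>0$,*
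$$
\Pr\Big(\sum_iI_i>2\bar\Gamma_n(J+1)\Big)\le e^{-J}.
$$

**Gaussian location models.** For these models, $\rho$-splitting is a very strong requirement. Let $P_\theta(x)=\mathcal N(\theta(x),\sigma^2I_k)$ and $\beta=(e/\sqrt3)^k>1$. Completing the square gives
$$
s_t(x)=\beta\ \mathbb E_{\theta_1,\theta_2,\theta_3\sim\pi_t}
\Big[d(\theta_1,\theta_2)\exp\Big(-\frac1{6\sigma^2}\sum_{i<j}\|\theta_i(x)-\theta_j(x)\|^2\Big)\Big]. \tag{5}
$$
An uninformative query therefore has score $\beta D_t$. If all pairs of means at $x$ are within $\sigma/2$, then $s_t(x)\ge\beta e^{-1/8}D_t>D_t$, so $x$ does not split for any $\rho$.

Say that $x$ *weakly $\rho$-splits* $\pi_t$ if $s_t(x)\le(1-\rho)\beta D_t$. This changes only the threshold, so PDBAL finds such a query whenever one is available.

**Theorem 7.** *In a Gaussian location model, suppose that every query made until time $T$ weakly $\rho$-splits the current posterior. Let $n\ge1$ be an integer with $n\ge2^{15}C\bar\Gamma_n/\rho$. Then with probability at least $1-\delta$,*
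$$
T=O\Big(n\log\frac{2D_0}{\epsilon\delta}\Big).
$$

For distances of the form used in the drug screen study of Tosh, Tec and Tansey, weakly splitting queries always exist.

**Corollary 8.** *In the Gaussian setting of Proposition 2, let $d(\theta,\theta')$ be the average over the pool of $(\gamma(\theta(x))-\gamma(\theta'(x)))^2$, where $\gamma:\mathbb R\to[0,1]$ is $1$-Lipschitz. Run PDBAL with exact scores over the whole pool, allowing repeated queries. With probability at least $1-\delta$, it has $T=\tilde O\big((1+\sigma^2)d_0/\epsilon\big)$, where $\tilde O$ hides factors logarithmic in the parameters.*

### 4.3 Lower bounds

For pseudometrics, every term in Theorem 3 is necessary. Recall that $\bar\Gamma_n\le\log|\Theta|$.

**Theorem 9.** *There is a universal constant $c_*>0$ with the following property. Let $\rho,\epsilon\le1/8$, $\delta\le1/4$ and $K\ge1$, and let $k\ge1$ be an integer. The following instances exist, each with a pseudometric distance, spike height $K$, and $D_0=1/2$.*

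*(a) An instance satisfying (A1), with $|\Theta|\le2^k$, in which every reachable posterior of average diameter above $\epsilon$ has a $\rho$-splitting query. For every strategy, with probability greater than $\delta$,*
$$
T>\frac{c_*}\rho\Big(\log\frac1\epsilon+k+K\log\frac1\delta\Big).
$$

*(b) Provided $\log(1/\delta)\le2^k$, an instance with $|\Theta|\le2^{2k+1}$ and a strategy that makes only $\rho$-splitting queries until time $T$, for which, with probability greater than $\delta$,*
$$
T>\frac{c_*}\rho\,k\log\frac1\delta .
$$

The instance that forces the term $K\log(1/\delta)$ has $c_1c_2\le e^K$ and satisfies (A3) with $v=\rho K$ and $c'=1$. Hence $1+\min\{\log(c_1c_2),v/\rho\}$ is the correct joint dependence on these constants. Part (b) shows that dropping (A1) has a real cost.

## 5 Discussion

For pseudometric objectives, Theorems 3 and 9 determine the worst-case number of $\rho$-splitting queries up to a universal constant, over the parameter ranges of Theorem 9. For Gaussian responses, Theorem 7 shows that PDBAL keeps making progress after splitting queries in the original sense have run out.

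**Limitations.** We assume a well-specified Bayesian model and do not analyze the Monte Carlo error in the score. We do not prove that the term $\log C$ is necessary, or that Theorem 7 is tight. Theorem 9(b) concerns a particular splitting strategy. It shows that the conclusion of Theorem 3(b) cannot be improved, but a more selective rule might do better.

## References

- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Y. Chen, S. H. Hassani and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. AISTATS, 2017.
- S. Dasgupta. Coarse sample complexity bounds for active learning. NIPS, 2005.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
- A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- D. Golovin, A. Krause and D. Ray. Near-optimal Bayesian active learning with noisy observations. NIPS, 2010.
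- Z. Liu, I. Attias and D. Roy. Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. arXiv:2410.03849, 2024.
- S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
- M. Naghshvar, T. Javidi and K. Chaudhuri. Noisy Bayesian active learning. arXiv:1312.2315, 2013.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- C. Tosh and S. Dasgupta. Diameter-based active learning. ICML, 2017.
- C. Tosh and D. Hsu. Diameter-based interactive structure discovery. AISTATS, 2020.
- C. Tosh, M. Tec and W. Tansey. Targeted active learning for probabilistic models. arXiv:2210.12122, 2022.
- C. Tosh et al. A Bayesian active learning platform for scalable combination drug screens. *Nature Communications*, 2025.
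- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

## Appendix A. Motivating example: fixed-sequence covers do not suffice

Let $\theta=(b,z)$ be uniform on $\{0,1\}\times[0,1]$, and let $d(\theta,\theta')=\mathbf 1[b\ne b']$. A query $x\in[0,1]$ returns $\mathbf 1[x\le z]$.

The responses are deterministic, so (A1), (A3) and (A4) hold with all constants equal to $1$. Any $n$ data points induce at most $n+1$ likelihood vectors, so (A2) holds with $c=2$ and $d_0=4$ at all scales $\eta\le1$.

The posterior of $z$ is always uniform on an interval. By (1), a query that divides this interval in proportions $r$ and $1-r$ has score $(r^3+(1-r)^3)D_t$. PDBAL picks the midpoint, which $3/4$-splits. Yet $D_t=1/2$ for all $t$, contradicting (2) when $\epsilon<1/2$.

The gap is in the earlier lower bound on the marginal likelihood. That argument says that $\theta^\star$ rarely lies in a low-mass cell of a partition, but the partition is built from the data and so depends on $\theta^\star$. In this example $L_n=n\log2$.

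## Appendix B. Proofs from Section 4

### B.1 Proof of Proposition 1

In the first, third and fourth cases, $\log P_\theta(y;x)+H_\theta(x)\le K$ pointwise. In the second, the inequality $(z-K)_+\le z^2/(4K)$ gives $\mathbb E(-X-K)_+\le v/(4K)=\rho/4$. Finally, (A3) implies $\mathbb EX^2\le v$, by Fatou's lemma applied to $(e^{\lambda X}-1-\lambda X)/\lambda^2$ as $\lambda\downarrow0$. ∎

### B.2 Proof of Proposition 2

Write $p_\theta$ for the likelihood of the stopped transcript, so that $e^{L_\tau}=p_{\theta^\star}/\mathbb E_{\theta\sim\pi}p_\theta$. If $\Theta$ is finite, this is at most $1/\pi(\theta^\star)$, whose mean is at most $|\Theta|$.

In the Gaussian case, take a grid in $[-R,R]$ that starts at $-R$ and has spacing $\sigma/\sqrt n$. Partition $\Theta$ according to the values $\mathbf 1[\theta(x)\ge r]$, where $x$ ranges over the pool and $r$ over the grid. By Sauer's lemma there are $N\le(1+m+2mR\sqrt n/\sigma)^{d_0}$ cells.

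If $\theta,\theta'$ share a cell, then at every pool point
$$
\int \frac{P_\theta(y;x)^2}{P_{\theta'}(y;x)}\,dy=e^{(\theta(x)-\theta'(x))^2/\sigma^2}\le e^{1/n}.
$$
Successive conditioning gives $\mathbb E[p_\theta/p_{\theta'}\mid\theta^\star=\theta]\le e$. Let $S$ be the cell of $\theta^\star$. By Jensen's inequality,
$$
e^{L_\tau}\le\pi(S)^{-1}\,\mathbb E_{\theta'\sim\pi(\cdot\mid S)}[p_{\theta^\star}/p_{\theta'}].
$$
Hence $\mathbb Ee^{L_\tau}\le e\,\mathbb E[\pi(S)^{-1}]\le eN$. ∎

### B.3 Proof of Lemma 4

For each $\theta_0$, the process $R_t(\theta_0)=\mathbb E_{\theta\sim\pi_t}d(\theta,\theta_0)$ is a martingale. By Fubini's theorem, $\mathbb E[B_{t+1}\mid\mathcal F_t]\le\epsilon+R_t(\theta_0)$ for $\pi$-almost every $\theta_0$. Thus $B_t$ is a supermartingale.

Since $\pi_t\ll\pi$, averaging over $\theta_0\sim\pi_t$ gives $B_t\le\epsilon+D_t$, which is at most $2D_t$ when $D_t>\epsilon$. The definition of $C$ gives $D_t\le C(2R_t(\theta_0)+\epsilon)$ for every $\theta_0$, so $D_t\le2CB_t$. ∎

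### B.4 Proof of Lemma 5

The function $f$ is increasing and convex, and $f\ge-2\log2$. The function $q$ is even. On $[0,\infty)$, its derivative $q'(s)=\tanh(s/2)$ is concave and lies between $s/(2+s)$ and $1$. Therefore
$$
\frac{s^2}{4+2s}\le q(s)\le s,\qquad q(3s)\le9q(s)\qquad(s\ge0). \tag{6}
$$
In particular,
$$
\varphi(z)\ge\tfrac13f(-3z)\ge-\tfrac23\log2. \tag{7}
$$

We also need that, for $M\ge0$, $p\ge-M$ and $0<\mu\le1/(2+2M)$,
$$
\mu^{-1}\log(1+\mu p)\ge-f(-p). \tag{8}
$$
Both sides vanish at $p=0$, and their derivatives are $1/(1+\mu p)$ and $1/(1+(e^p-1)/2)$. For $p\ge0$ we have $\mu p\le(e^p-1)/2$, so the left side has the larger derivative. For $-M\le p\le0$ we have
$$
\mu|p|\le\frac{|p|}{2(1+|p|)}\le\frac{1-e^{-|p|}}2,
$$
so the left side has the smaller derivative. This proves (8).

We now prove the lemma for each entry of the minimum. Write $X=p+r$, where $p=(b-2\ell-u)/2$ and $r=(\xi'-\xi)/2$. Let $p'=\max\{p,-K-r\}$ and $M=K+a/2$. Then
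$$
\max\{X,-K\}=p'+r,\qquad p'\ge\max\{p,-M\},\qquad 2\lambda\le\frac1{2+2M},\qquad 1+2\lambda r=\frac{A+\xi'}{A+\xi}.
$$
The AM–GM inequality, (8), and the monotonicity of $f$ give
$$
2\log\big(1+\lambda(p'+r)\big)\ge\log(1+2\lambda p')+\log(1+2\lambda r)
\ge-2\lambda f(-p)+\log\frac{A+\xi'}{A+\xi}. \tag{9}
$$
Since $-p=\frac12u+\frac16(-3b)+\frac13(3\ell)$, convexity and (7) give
$$
2f(-p)\le f(u)+\varphi(b)+2\varphi(-\ell).
$$
Multiplying (9) by $A$ proves the claim for the first entry of the minimum.

For the second entry, $K\le A/4$ gives
$$
2A\log\big(1+\lambda\max\{X,-K\}\big)\ge2A\log(1-K/A)\ge-8K/3.
$$
Also $wf(u)+w\varphi(b)\ge-\frac83\log2\ge-2$, and the right side of the lemma is at most $a$. It remains to note that $A-8K/3-2\ge a$. ∎

### B.5 Proof of Lemma 6

Each $I_i$ is nonnegative and $\mathcal F_{i-1}$-measurable, and it equals the conditional mean of the $i$th increment of the stopped process $L$. Given $\mathcal F_{i-1}$, the rest of the run is a strategy for the prior $\pi_{i-1}$. Jensen's inequality therefore gives
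$$
\mathbb E\Big[\sum_{j\ge i}I_j\ \Big|\ \mathcal F_{i-1}\Big]\le\bar\Gamma_n .
$$
The case $i=1$ gives the first claim.

Let $S=\sum_iI_i$. For each integer $r\ge1$,
$$
S^r\le r!\sum_{i_1\le\dots\le i_r}I_{i_1}\cdots I_{i_r}.
$$
Sum over the last index after conditioning on $\mathcal F_{i_{r-1}-1}$, and repeat. This gives $\mathbb ES^r\le r!\,\bar\Gamma_n^r$. If $0<\bar\Gamma_n<\infty$, then $\mathbb Ee^{S/(2\bar\Gamma_n)}\le2$, and Markov's inequality gives the second claim. The cases $\bar\Gamma_n\in\{0,\infty\}$ are immediate. ∎

### B.6 Proof of Theorem 3

Call round $i$ *live* if $D_{j-1}>\epsilon$ and $x_j$ $\rho$-splits $\pi_{j-1}$ for all $j\le i$. This event is in $\mathcal F_{i-1}$. Stop the strategy before the first round that is not live, or after $n$ queries. All sums below run over live rounds $i\le n$. On $E_n$, all $n$ rounds are live and $D_n>\epsilon$.

Put $J=\log(5/\delta)$. We repeatedly use the following consequence of Markov's inequality.

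**(M)** If $G_i\in[-\infty,\infty)$ is adapted to a filtration containing $(\mathcal F_i)$, and $e^{G_i}$ has conditional mean at most $1$ in live rounds, then $\Pr(\sum G_i>J)\le\delta/5$.

**Step 1: conditional inequalities.** Let $b_i=\log(B_i/B_{i-1})$ and $\tilde X_i=\max\{X_i,-K\}$. We claim that in live rounds, for suitable filtrations,
$$
\mathbb E_{i-1}e^{u_i}\le1-\rho,\qquad
\mathbb E_{i-1}e^{b_i}\le1,\qquad
\mathbb E_{i-1}e^{-\ell_i}\le1,\qquad
\mathbb E_{i-1}\tilde X_i\le\rho/4. \tag{10}
$$

In case (a), take $\vartheta_i=\theta^\star$. By (A1), $u_i$ is $\mathcal F_i$-measurable, as is $b_i$. The first two inequalities hold for $(\mathcal F_i)$, by (1) and Lemma 4. The last two hold for the filtration $\sigma(\mathcal F_i,\theta^\star)$. Indeed, $\pi_{i-1}(\cdot\,;x_i)$ integrates to $1$, and $\tilde X_i=X_i+(-X_i-K)_+$.

In case (b), after round $i$ draw $\vartheta_i\sim\pi_i$ using fresh randomness. Use the filtration $\sigma(\mathcal F_i,\vartheta_1,\dots,\vartheta_i)$, to which all four variables are adapted. Given the past, $(\vartheta_i,y_i)$ has the same law as $(\theta^\star,y_i)$ given $\mathcal F_{i-1}$. So all of (10) holds for this filtration, for the same reasons.

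**Step 2: three supermartingales.** Let $a=\log(4C)$, $A=4+4K+2a$ and $\xi_t=\log(2D_t/B_t)$. By Lemma 4, $\xi_t\in[0,a]$ whenever $D_t>\epsilon$. In live rounds, define the $\mathcal F_{i-1}$-measurable weights
$$
\lambda_i=\frac1{A+\xi_{i-1}},\qquad w_i=A\lambda_i,
$$
and let $W=\sum w_i$.

By (10) and concavity,
$$
\mathbb E_{i-1}e^{w_if(u_i)/2}\le(1-\rho/2)^{w_i}\le e^{-\rho w_i/2},
\qquad \mathbb E_{i-1}(1+\lambda_i\tilde X_i)\le e^{\rho\lambda_i/4}.
$$
Next, $w\varphi(z)+4z=3wf(z)+4(1-w)z$. For $w\in[0,1]$, the weighted AM–GM inequality therefore gives
$$
\exp\Big(\frac{w\varphi(z)+4z}6\Big)=\Big(\frac{1+e^z}2\Big)^{w}(e^z)^{2(1-w)/3}
\le w\,\frac{1+e^z}2+\frac{2(1-w)}3e^z+\frac{1-w}3. \tag{11}
$$
The right side has mean at most $1$ whenever $e^z$ does. By (M), each of the following fails with probability at most $\delta/5$:
$$
\begin{aligned}
\sum w_if(u_i)&\le-\rho W+2J,\\
2A\sum\log(1+\lambda_i\tilde X_i)&\le\rho W/2+2AJ,\\
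\sum w_i\varphi(b_i)&\le-4\sum b_i+6J .
\end{aligned}
$$

**Step 3: summation.** On $E_n$, identity (4) reads $u_i+2\ell_i+2X_i=b_i+\xi_i-\xi_{i-1}$, so Lemma 5 applies in every round. Its right sides telescope to at least $-a$. Moreover, $W\ge2n/3$ and
$$
-\sum b_i=\log(B_0/B_n)\le\log(2D_0/\epsilon).
$$
Put $V_i=\min\{2w_i\varphi(-\ell_i),A\}$. On $E_n$, outside an event of probability $3\delta/5$, we obtain
$$
\frac{\rho n}3\le4\log\frac{2D_0}\epsilon+(2A+8)J+a+\sum V_i. \tag{12}
$$
Since $A=O(\Lambda)$, it remains to bound $\sum V_i$.

**Step 4: case (a).** Apply (11) and (M) with $z=-\ell_i$, and then apply (3). Outside an event of probability $2\delta/5$,
$$
\sum V_i\le8\sum\ell_i+12J\le8\Gamma_n(\pi)+20J.
$$
For a large enough $c_0$, this and (12) contradict the assumption on $n$. Hence $\Pr(E_n)\le\delta$.

For the variant under (A3), use (4) directly. By (M) and (3), the bounds $\sum(u_i+\rho)\le J$ and $\sum\ell_i\le\Gamma_n(\pi)+J$ each fail with probability at most $\delta/5$. Successive conditioning shows that $\sum X_i$ satisfies the moment bound in (A3) with $nv$ in place of $v$. By the sub-Gamma tail bound (Boucheron et al., 2013, Section 2.4), outside an event of probability $e^{-J}$,
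$$
\sum X_i\le\sqrt{2vnJ}+c'J\le\rho n/4+(2v/\rho+c')J.
$$
On $E_n$, summing (4) with these three bounds gives
$$
\rho n/2\le\log(D_0/\epsilon)+2\Gamma_n(\pi)+(3+4v/\rho+2c')J,
$$
which again contradicts the assumption on $n$.

**Step 5: case (b).** Here $\mathbb E_{i-1}\ell_i=I_i\le\bar\Gamma_n<\infty$. By (10) and Jensen's inequality, $\mathbb E_{i-1}f(-\ell_i)\le0$. This says that $\mathbb E_{i-1}q(\ell_i)\le I_i$, and so $\mathbb E_{i-1}V_i\le8I_i$.

By (6) and (7), $|V_i|\le\min\{8|\ell_i|,A\}$. Since $A>6$, the lower bound in (6) gives
$$
q(\ell_i)\ge q(|V_i|/8)\ge\frac{V_i^2}{64(4+A/4)}\ge\frac{V_i^2}{64A}.
$$
Using $e^z\le1+z+z^2$ for $z\le1$, we get
$$
\mathbb E_{i-1}e^{V_i/A}\le1+72I_i/A\le e^{72I_i/A}.
$$
By (M) and Lemma 6, outside an event of probability $2\delta/5$,
$$
\sum V_i\le72\sum I_i+AJ\le144\bar\Gamma_n(J+1)+AJ .
$$
For a large enough $c_0$, this and (12) contradict the assumption on $n$. Hence $\Pr(E_n)\le\delta$. ∎

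### B.7 Proof of Theorem 7

By Lemma 4, $\tilde B_t=B_t\mathbf 1[t<T]$ is a nonnegative supermartingale, and so is its square root. We show that
$$
\mathbb E\big[\tilde B_{t+n}^{1/2}\mid\mathcal F_t\big]\le0.98\,\tilde B_t^{1/2}. \tag{13}
$$
This gives $\Pr(T>jn)\le0.98^j\sqrt{2D_0/\epsilon}$, which proves the theorem.

By conditioning on $\mathcal F_t$ and shifting time, it suffices to treat $t=0$. Write $B=B_0$.

**A tilted prior.** Choose $\theta_0$ with $\mathbb E_{\theta\sim\pi}d(\theta,\theta_0)\le B$, and put $\psi(\theta)=B+d(\theta,\theta_0)$. Since $B\ge\epsilon$,
$$
d(\theta,\theta')\le C(\psi(\theta)+\psi(\theta')).
$$
The process $M_t=\mathbb E_{\pi_t}\psi$ is a martingale with $M_t\ge B$ and $M_0\le2B$. The prior $\mu=\psi\pi/M_0$ satisfies $\mu\ll\pi$ and $\pi\le2\mu$. Its posterior is $\mu_t=\psi\pi_t/M_t$.

**Weak splitting forces information gain under $\mu$.** Let $h(P,Q)=1-\int\sqrt{PQ}$. We use the standard facts that $\sqrt h$ is a metric, that $\mathrm{KL}\ge2h$, and that
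$$
1-h(P_\theta(x),P_{\theta'}(x))=e^{-\|\theta(x)-\theta'(x)\|^2/(8\sigma^2)}.
$$
Fix $t<T$ and $x=x_{t+1}$. Let $Q$ be the predictive distribution of $\mu_t$ at $x$, and put
$$
g(\theta)=h(P_\theta(x),Q),\qquad I^\mu_{t+1}=\mathbb E_{\theta\sim\mu_t}\mathrm{KL}(P_\theta(x)\,\|\,Q).
$$
The exponential in (5) equals $\prod_{i<j}(1-h_{ij})^{4/3}$, where $h_{ij}=h(P_{\theta_i}(x),P_{\theta_j}(x))\le2g(\theta_i)+2g(\theta_j)$. It is therefore at least
$$
1-\tfrac43\sum_{i<j}h_{ij}\ \ge\ 1-\tfrac{16}3\sum_ig(\theta_i).
$$
Weak splitting now gives
$$
\rho D_t\le\frac{16C}3\,\mathbb E\Big[(\psi(\theta_1)+\psi(\theta_2))\sum_{i=1}^3g(\theta_i)\Big]
=\frac{16C}3\big(2\,\mathbb E_{\pi_t}[\psi g]+4M_t\,\mathbb E_{\pi_t}g\big).
$$
We have $B\,\mathbb E_{\pi_t}g\le\mathbb E_{\pi_t}[\psi g]\le M_tI^\mu_{t+1}/2$ and $M_t\ge B$. Hence
$$
\rho D_t\le16C\,M_t^2\,I^\mu_{t+1}/B. \tag{14}
$$

**Progress within $n$ rounds.** Let $\tau$ be the first $t$ at which $D_t\le\max\{\epsilon,B/4\}$ or $M_t>8B$. For $t<\tau$, (14) gives $I^\mu_{t+1}\ge\rho/(2^{12}C)$.

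Run the same strategy with $\theta^\star\sim\mu$. By the first claim of Lemma 6,
$$
\Pr_\mu(\tau>n)\le\frac{2^{12}C\bar\Gamma_n}{\rho n}\le\frac18 .
$$
Thus $\Pr_\pi(\tau>n)\le1/4$. The maximal inequality for nonnegative martingales gives $\Pr_\pi(\sup_tM_t>8B)\le1/4$.

So with probability at least $1/2$, we have $\tau\le n$ and $D_\tau\le\max\{\epsilon,B/4\}$. In that case either $\tilde B_\tau=0$ or $\tilde B_\tau\le2D_\tau\le B/2$.

The variable $Y=\tilde B_{\min\{\tau,n\}}/B$ therefore satisfies $\mathbb EY\le1$ and $\Pr(Y\le1/2)\ge1/2$. It follows that
$$
\mathbb E\sqrt Y=\frac{1+\mathbb EY}2-\frac12\mathbb E(1-\sqrt Y)^2\le1-\frac14(1-2^{-1/2})^2<0.98 .
$$
Optional stopping for $\tilde B_t^{1/2}$ gives (13). ∎

### B.8 Proof of Corollary 8

For every real $z$,
$$
1-e^{-z^2/(6\sigma^2)}\ge\frac{z^2}{z^2+6\sigma^2}\ge\frac{\min\{z^2,1\}}{1+6\sigma^2}.
$$
Also $(\gamma(\theta(x))-\gamma(\theta'(x)))^2\le\min\{(\theta(x)-\theta'(x))^2,1\}$. By (5), the average of $D_t-s_t(x)/\beta$ over the pool is therefore at least
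$$
\frac{\mathbb E_{\theta,\theta'\sim\pi_t}\,d(\theta,\theta')^2}{1+6\sigma^2}\ge\frac{D_t^2}{1+6\sigma^2}.
$$
While $D_t>\epsilon$, the minimizer of $s_t$ thus weakly $\rho$-splits with $\rho=\epsilon/(1+6\sigma^2)$. Apply Theorem 7 with $C=2$, together with Proposition 2. ∎

### B.9 Proof of Theorem 9

Let $M=\lfloor1/(4\rho)\rfloor\ge2$ and $p=1/M\in[4\rho,8\rho]$. To *send* a bit means to output it with probability $p$, and otherwise to output one of $M-1$ blank symbols uniformly at random. A fixed bit then produces a uniform distribution on $M$ symbols.

**Part (a).** We give one instance for each of the three terms, and use the instance whose term is largest. All three have a uniform prior and satisfy (A1).

*The term $k$.* Let $\Theta=\{0,1\}^k$, and let $d$ indicate that two strings have different parities. Query $j$ sends the $j$th bit. Here $X=0$, so any $K\ge0$ is a spike height. Until all bits have been seen, $D_t=1/2$.

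By (1), querying an unseen bit has
$$
s_t/D_t\le1-p+p/4\le1-\rho.
$$
Any $n$ queries produce $np$ non-blank responses in expectation. By Markov's inequality, $\Pr(T\le n)\le1/2$ for $n\le k/(16\rho)$.

*The term $\log(1/\epsilon)$.* Take two parameters at distance $1$ and a single query, whose response is Bernoulli with mean $(1\pm\sqrt\rho)/2$. Then $\log2$ is a spike height. The product of the two likelihoods is $(1-\rho)/4$ for either response, and $e^{2H}\le4$. So the query always $\rho$-splits.

Given $\theta^\star$, the posterior log-odds $S_t$ is a random walk with steps of size at most $3\sqrt\rho$ and drift of size at most $3\rho$. Doob's $L^2$ inequality gives
$$
\mathbb E\max_{t\le n}|S_t|\le3\rho n+6\sqrt{\rho n}.
$$
Since $D_t\ge e^{-|S_t|}/2$, termination requires $|S_t|\ge L:=\log(1/(2\epsilon))$. Note that $L\ge\max\{1,\frac23\log(1/\epsilon)\}$. For $n\le L/(400\rho)$, the expectation above is at most $L/2$, so $\Pr(T\le n)\le1/2$.

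*The term $K\log(1/\delta)$.* Again take two parameters at distance $1$ and a single query. Let $r=2\rho/(1+2K)$. Under $\theta$, the response has density $1-r$ on $[0,1]$ and density $(1-r)e^K$ on an interval $U_\theta$ of length $re^{-K}/(1-r)$. The three intervals are disjoint.

The entropy is $H=-\log(1-r)-rK$, so $X$ takes the values $rK$ and $-(1-r)K$. Thus $K$ is a spike height, and (A4) holds with $c_1c_2\le e^K$. Also $X\le\rho$ and $\mathbb EX^2\le rK^2\le\rho K$, so Bernstein's moment bound gives (A3) with $v=\rho K$ and $c'=1$.

The query always splits, because
$$
s_t/D_t=(1-r)^3e^{2H}=(1-r)e^{-2rK}\le e^{-2\rho}\le1-\rho .
$$
Responses in $[0,1]$ leave the posterior unchanged. For $n\le K\log(1/\delta)/(4\rho)$, we therefore have
$$
\Pr(T>n)=(1-r)^n\ge e^{-2rn}\ge\sqrt\delta>\delta.
$$

**Part (b).** Let $m=\lfloor\log_4(1/\delta)\rfloor$, so that $1\le m\le2^k$. A parameter is a triple
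$$
(b,G,z)\in\{0,1\}\times\{1,\dots,m\}\times\{0,1\}^k
$$
with independent coordinates. Both $b$ and $z$ are uniform, and $\Pr(G>i)=4^{-i}$ for $0\le i<m$. The distance is $\mathbf 1[b\ne b']$. There are three kinds of query.

- Query $(i,j)$ sends $z_j$ if $G=i$, and otherwise sends a fresh fair bit.
- Query $i$ returns $\mathbf 1[G=i]$.
- A final query returns $b$.

The entropy of query $(i,j)$ is $\log M$ if $G=i$, and $\log M+p\log2$ otherwise. The other queries are deterministic. So $1$ is a spike height.

The strategy runs in stages $i=1,2,\dots$. In stage $i$, for each $j=1,\dots,k$, it repeats query $(i,j)$ until a non-blank symbol appears. If $i<m$, it then makes query $i$, and moves to the next stage if the answer is $0$. If the answer is $1$, or if $i=m$, it queries $b$.

We check that every query splits. Only the final query changes $D_t$, and its score is $0$. Whenever $(i,j)$ is queried, $z_j$ is still uniform given the history and $G=i$. The response therefore has the same conditional law for every remaining value of $G$. So throughout stage $i$, the posterior probability of $G=i$ stays at $3/4$, or at $1$ when $i=m$.

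Using (1) and the inequality $4^p\le1+2p$ for $0\le p\le1/2$, query $(i,j)$ satisfies
$$
\frac{s_t}{D_t}\le\Big(1-\frac{3p}4\Big)\Big(\frac34+\frac{4^p}4\Big)
\le\Big(1-\frac{3p}4\Big)\Big(1+\frac p2\Big)\le1-\frac p4\le1-\rho .
$$
Query $i$ has $s_t/D_t=(3/4)^3+(1/4)^3=7/16\le1-\rho$.

Finally, $\Pr(G=m)=4^{1-m}\ge4\delta$. On this event the strategy needs $mk$ non-blank responses to queries of the first kind. By Markov's inequality, it then makes more than $mk/(2p)$ queries with conditional probability at least $1/2$. Thus
$$
\Pr\Big(T>\frac{mk}{16\rho}\Big)\ge2\delta .
$$
Since $m\ge\frac12\log_4(1/\delta)$, the claim follows. ∎
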